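# Identifying Dynamic Cointegration by Eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ observations of a $p$-dimensional time series obtained by applying an unknown matrix filter to a stationary input whose spectral density is bounded above and below. The filter and its inverse need only be analytic slightly beyond the unit circle, apart from a bounded number of singularities with uniformly bounded power growth. This allows polynomial, fractional, unbalanced and seasonal cointegration. We show that Capon's matrix estimates the pseudo-spectral density with controlled relative error in every direction. For sub-Gaussian linear inputs and $\log n\le p\le cn$, it is correct within a constant factor down to a distance of order $(p/n)\log(n/p)$ from the singularities, and of order $p/n$ if they are poles. No estimator can improve either order. When the only singularity is at frequency zero, an eigenanalysis recovers the integration orders, where these exist, and the dynamic cointegrating relations. For fixed $p$ and Gaussian inputs with Lipschitz spectral density we obtain a pivotal limit law. We also show that the eigenanalysis of Zhang, Robinson and Yao can be inconsistent when the integration orders differ.

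**Keywords:** Capon estimator, Eigenanalysis, High dimension, Minimax rate, Polynomial cointegration.

## 1 Introduction

Cointegration analysis asks which combinations of several persistent time series are less persistent than the series themselves. Zhang, Robinson and Yao (2019), hereafter ZRY, posed this question with no parametric model, with unknown and possibly different integration orders, and with growing dimension. They proposed an eigenanalysis of a sum of squared sample autocovariance matrices. Their theory requires $p$ to grow more slowly than $n^{1/2}$ for integer orders, and to be fixed for fractional orders. It also requires a constant matrix to separate the observations into components which, suitably differenced, have a non-singular spectral density at zero.

The last requirement fails in very simple systems. Let $y_{t1}$ be $I(2)$, let $e_t$ be independent white noise, and let
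$$y_{t2}=y_{t-1,1}+e_t. \tag{1.1}$$
There is an $I(0)$ equilibrium error, but no constant combination of $y_{t1}$ and $y_{t2}$ is $I(0)$. Such dynamic relations have been studied as multicointegration or polynomial cointegration (Granger and Lee 1990, Stock and Watson 1993, Gregoir and Laroque 1994, Johansen 1997, Kheifets and Phillips 2023). There are seasonal, unbalanced and fractional versions; see Hylleberg et al. (1990), Hualde (2006) and Johansen (2008). These works take $p$ fixed and specify the form of the relations. Gregoir and Laroque (1994), who use principal components for integer orders, are closest to our aim.

Unknown fractional orders with constant cointegrating vectors are treated, for fixed $p$, by Chen and Hurvich (2006) and Hualde and Robinson (2010). For large $p$, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyse tests in $I(1)$ autoregressions. Gao and Tsay (2021), Ammon, Hartl and Tschernig (2026) and Wen and Hurvich (2026) use factor structures. We know of no earlier theory for dynamic cointegration of unspecified form in growing dimension.

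We show that one statistic identifies all these structures within the class of filters in Section 2.1, and we determine how close to a singular frequency this can be done. For sub-Gaussian linear inputs and $\log n\le p\le cn$, the critical distance has order
$$\frac pn\log\frac np\quad\text{in general},\qquad\qquad \frac pn\quad\text{when the singularities are poles}.$$
In the second case, with a single pole at frequency zero, each identified coefficient of a polynomial cointegrating relation is estimated at its minimax rate. The upper bounds follow from a pathwise inequality which reduces the problem to the sample autocovariances of the stationary input. No invariance principle is used, and trends and cointegrating errors may be correlated.

The statistic is a matrix version of the estimator of Capon (1969). Its resistance to leakage for scalar stationary series was studied by Ioannidis (1994). Its population version is a Christoffel function, and comparing Christoffel functions through auxiliary polynomial factors is a classical device; see, e.g., Máté, Nevai and Totik (1991). Eigenanalysis of spectral density matrices is developed in Brillinger (1981). What is new here is a comparison that holds for nonstationary matrix filters, on the sample path and with constants free of $p$, together with matching lower bounds.

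Section 2 describes the setting and the method, and Section 3 states their properties. Section 4 contains the lower bounds and the counterexample to the consistency of the ZRY estimator. Section 5 concludes, and the proofs are in the Appendix.

## 2 Methods

### 2.1 Setting

Write $B$ for the backshift operator, $^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\sigma_j(\cdot)$ be the $j$th largest singular value and $\preceq$ the order of non-negative definiteness. Throughout, $K\ge2$ is a fixed integer. Unless stated otherwise, $c,C,c_0,\dots$ are positive constants depending only on $K$.

Let $u_t$ be a weakly stationary $p\times1$ process with mean zero. Its spectral density $f_u$ is normalized so that, for every $1\times p$ polynomial $g$ with complex coefficients,
$$Q(g):=\mathrm E|g(B)u_t|^2=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{i\lambda})f_u(\lambda)g(e^{i\lambda})^*\,d\lambda .$$
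As in ZRY, put $u_t^+=u_t1(t\ge1)$. We observe
$$y_t=\mu_t+\Psi(B)u_t^+,\qquad t=1,\dots,n, \tag{2.1}$$
where $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$ has real $p\times p$ coefficients. The pseudo-spectral density of $y_t$ is
$$f(\omega)=\Psi(e^{i\omega})f_u(\omega)\Psi(e^{i\omega})^* .$$

Let $\Theta$ be a non-empty, possibly unknown, set of at most $K$ points on the unit circle. Define
$$\rho(z)=\min\{1,\operatorname{dist}(z,\Theta)\},\qquad q(z)=\prod_{\zeta\in\Theta}(z-\zeta),\qquad \mathcal D=\{z:|z|<1+\rho(z)/K\}.$$

**Condition 1.** $\Psi$ is analytic and invertible on $\mathcal D$, where $\|\Psi(z)\|$ and $\|\Psi(z)^{-1}\|$ are at most $K\rho(z)^{-K}$. Furthermore $q(B)^K\mu_t=0$, and $K^{-1}I_p\preceq f_u(\lambda)\preceq KI_p$ for all $\lambda$.

**Condition 1′.** Condition 1 holds with $\mathcal D$ enlarged to $\{|z|<1+1/K\}\setminus\Theta$.

Condition 1 permits branch points, while Condition 1′ permits only poles. The term $\mu_t$ allows polynomial and seasonal trends.

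**Remark 1.** The ZRY filter is $A\operatorname{diag}\{(1-z)^{-d_j}\}$ with $A$ orthogonal. It meets the requirements on $\Psi$ with $K$ depending only on $\max_j d_j$. For fixed $p$, those requirements are met for some $K$ by every matrix built from rational functions and real powers of $1-z/\zeta$, $\zeta\in\Theta$, through sums, products and quotients, provided that neither it nor its inverse has a pole in the closed unit disc outside $\Theta$. Indeed, near each $\zeta$ every non-zero entry of either matrix is asymptotic to a multiple of a power of $1-z/\zeta$. Rational filters of this kind meet the requirements of Condition 1′. They include the $I(d)$ vector autoregressions.

### 2.2 Estimation

The eigenvalues of $f(\omega)$ have very different sizes near a singularity, and cointegration concerns the small ones. We therefore measure error by
$$D(W,f)=\inf\{s\ge0:\ e^{-s}f\preceq W\preceq e^{s}f\}.$$
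Ordinary smoothing does badly in this metric, because the eigenvectors rotate with $\omega$. In (1.1), averaging $f$ over a band of width $h\le\omega$ centred at $\omega$ raises the small eigenvalue from order $1$ to order $1+h^2\omega^{-4}$. Even $h=1/n$ is then too wide when $\omega\ll n^{-1/2}$.

For an integer $3\le m\le n/4$, define the non-negative definite matrix $\widehat W(\omega)$ by
$$a\widehat W(\omega)a^*=(m+1)\min_{\phi(e^{i\omega})=a}\mathcal E(\phi),\qquad \mathcal E(\phi)=\frac1n\sum_{t=m+1}^n|\phi(B)y_t|^2. \tag{2.2}$$
Here $a$ is any complex row vector, and $\phi$ ranges over complex $1\times p$ polynomials of degree at most $m$.

To compute it, put $Y_t=(y_t',\dots,y_{t-m}')'$ and $\widehat T=n^{-1}\sum_{t>m}Y_tY_t'$. Let $V(\omega)$ stack the blocks $e^{ij\omega}I_p$, $0\le j\le m$. When $\widehat T$ is invertible,
$$\widehat W(\omega)=(m+1)\{V(\omega)^*\widehat T^{-1}V(\omega)\}^{-1}.$$
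The data are neither differenced nor detrended.

### 2.3 Determining orders, ranks and relations

In this subsection $\Theta=\{1\}$. We say that the system has *integration orders* $\delta_1\ge\dots\ge\delta_p$ if
$$K^{-1}\le\omega^{\delta_j}\sigma_j\{\Psi(e^{i\omega})\}\le K,\qquad 0<\omega\le1,\quad 1\le j\le p. \tag{2.3}$$
For the ZRY filter these are the $d_j$, and in (1.1) they are $2$ and $0$. They exist for all the fixed-$p$ filters in Remark 1, since $\sigma_1\cdots\sigma_j$ is comparable to the largest minor of order $j$. For rational filters they are the pole orders in the local Smith–McMillan form; see Engle and Yoo (1991) and Franchi and Paruolo (2019).

Let $\widehat\lambda_1(\omega)\ge\dots\ge\widehat\lambda_p(\omega)$ be the eigenvalues of $\widehat W(\omega)$. For a small frequency $\omega_n$, put
$$\widehat\delta_j=\frac{\log\widehat\lambda_j(\omega_n)-\log\widehat\lambda_j(\omega_n^{1/2})}{\log(1/\omega_n)} .$$
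Cointegration ranks are estimated by counting the $\widehat\delta_j$ below a given level.

An $r\times p$ filter $\beta$ is *cointegrating with gap* $\gamma\in(0,K]$ if, at $z=e^{i\omega}$ for $0<\omega\le1$, it has full rank and
$$\|\beta\Psi\|\le K\omega^{\gamma}\,\sigma_r(\beta)\,\sigma_{p-r}(\Psi). \tag{2.4}$$
Let $P(\omega)$ be the orthogonal projection on the columns of $\beta(e^{i\omega})^*$. We estimate it by the projection $\widehat P(\omega)$ on the eigenvectors of $\widehat W(\omega)$ belonging to the $r$ smallest eigenvalues.

Relations are often normalized as $y_{t2}=b(B)y_{t1}+\text{error}$, where $y_{t2}$ holds the last $r$ components. Split the rows of $\Psi$ accordingly into $\Psi_{(1)}$ and $\Psi_{(2)}$. Such a relation has gap $\gamma$ if, at $z=e^{i\omega}$ for $0<\omega\le1$,
$$\|\Psi_{(2)}-b\Psi_{(1)}\|\le K\omega^\gamma\sigma_{p-r}(\Psi_{(1)}). \tag{2.5}$$
We estimate $b(e^{i\omega})$ by $\widehat b(\omega)=\widehat W_{21}(\omega)\widehat W_{11}(\omega)^{-1}$. For a polynomial relation $b(z)=\sum_{k<K}b_k(1-z)^k$, define $\widehat b_k$ by
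$$\sum_{k<K}\widehat b_k(1-e^{il\omega_n})^k=\widehat b(l\omega_n),\qquad l=1,\dots,K.$$

## 3 Asymptotic Properties

Let $\eta\ge0$ be the smallest number such that, for all $1\times p$ polynomials $g$ of degree at most $2m$,
$$(1-\eta)Q(g)\le\frac1n\sum_{t=2m+1}^n|g(B)u_t|^2\le\frac1n\sum_{t=1}^n|g(B)u_t|^2\le(1+\eta)Q(g). \tag{3.1}$$
This measures the sampling error of the input and does not involve $\Psi$. Put $L=\log m$ under Condition 1, and $L=1$ under Condition 1′. Define
$$\epsilon(\omega)=\Big\{\frac{L}{m\rho(e^{i\omega})}\Big\}^{1/2},\qquad \tau(\omega)=\int_{-\pi}^{\pi}\frac{m\|f_u(\omega+\lambda)-f_u(\omega)\|}{1+m^2\lambda^2}\,d\lambda .$$
We always have $\tau\le\pi K$. If $f_u$ has a modulus of continuity not depending on $p$, then $\tau\to0$ uniformly as $m\to\infty$.

**Condition 2.** $u_t=\sum_{j\in\mathbb Z}F_j\xi_{t-j}$, where the entries $\xi_{ti}$ are independent over $t$ and $i$, with mean $0$, variance $1$ and $\mathrm E\exp(\xi_{ti}^2/K^2)\le2$.

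**Theorem 1.** *Let Condition 1 or 1′ hold.*

*(i) On the event $\eta\le1/2$, simultaneously for all $\omega$ with $\epsilon(\omega)\le c$,*
$$D\{\widehat W(\omega),f(\omega)\}\le C\{\eta+\epsilon(\omega)+\tau(\omega)\}.$$

*(ii) Under Condition 2, for every $x>0$, with probability at least $1-e^{-x}$,*
$$\eta\le C(s^{1/2}+s),\qquad s=m(p+\log m+x)/n .$$

**Remark 2.** The left side in (i) is unchanged if $y_t$ is multiplied by any invertible constant matrix, however ill-conditioned.

Part (i) needs neither linearity nor light tails. Suppose, for example, that each entry of $\sum_{t\in I}u_{t+j}u_t'$ has variance at most $K|I|$, for all $j$ and all integer intervals $I$. Then (6.9) below, with each lag bounded in Frobenius norm, gives $\eta=O_p(mp/n^{1/2})$.

### 3.1 Fixed dimension

The limit law of $\widehat W$ does not depend on the integration structure. Let $Z$ be the Hermitian Gaussian matrix for which $\operatorname{tr}(HZ)\sim N(0,\operatorname{tr}H^2)$ for every Hermitian $H$.

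**Theorem 2.** *Let $p$ be fixed, and let $u_t$ be a fixed Gaussian process with Lipschitz $f_u$. Let Condition 1 hold, where $\Psi$, $\Theta$ and $\mu_t$ may depend on $n$. Suppose that $m$ and $\omega\in(0,\pi)$ vary with $n$ so that*
$$\frac{m\log^2n}{n}\to0,\qquad \frac{m^2\rho(e^{i\omega})}{n\log n}\to\infty,\qquad m\sin\omega\to\infty .$$
*Then*
$$\Big(\frac{3n}{2m}\Big)^{1/2}\big\{f(\omega)^{-1/2}\widehat W(\omega)f(\omega)^{-1/2}-I_p\big\}\xrightarrow{d}Z .$$

Thus $(3n/2m)^{1/2}D(\widehat W,f)\xrightarrow{d}\|Z\|$, which yields simultaneous confidence intervals for all eigenvalues of $f(\omega)$. When $\Theta=\{1\}$, a suitable $m$ exists for every sequence $\omega\to0$ with $n\omega/\log^5n\to\infty$.

### 3.2 Dimension up to a multiple of $n$

**Theorem 3.** *Let Condition 1 or 1′ hold, together with Condition 2. Put $p_n=p+\log n$. There are constants $c_0,c_1,C_0,C$ such that, if*
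$$p_n\le c_1n,\qquad m=\lfloor c_0n/p_n\rfloor,\qquad \omega_n=C_0L/m,$$
*the following statements hold together with probability at least $1-e^{-p}/n$. In (ii)–(iv), $\Theta=\{1\}$.*

*(i) $D\{\widehat W(\omega),f(\omega)\}\le C$ whenever $\rho(e^{i\omega})\ge\omega_n/2$.*

*(ii) Under (2.3), $\max_j|\widehat\delta_j-\delta_j|\le C/\log(n/p_n)$. If the $\delta_j$ are integers, rounding the $\widehat\delta_j$ recovers all of them exactly.*

*(iii) Under (2.4), $\|\widehat P(\omega)-P(\omega)\|\le C\omega^\gamma$ for all $\omega\in[\omega_n,1]$.*

*(iv) Under (2.5), $\|\widehat b(\omega)-b(e^{i\omega})\|\le C\omega^\gamma$ for all $\omega\in[\omega_n,1]$. If $b$ is a polynomial of degree less than $K$, then $\|\widehat b_k-b_k\|\le C\omega_n^{\gamma-k}$ for $0\le k<\gamma$.*

**Remark 3.** For $p\ge\log n$, the frequency $\omega_n$ has order $(p/n)\log(n/p)$ under Condition 1 and $p/n$ under Condition 1′. Real orders are estimated consistently whenever $p=o(n)$, and hence so are the ranks at levels bounded away from the orders. Integer orders are found exactly even when $p$ is a small multiple of $n$. The number of trends and the number of relations are unrestricted.

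## 4 Limits to identification

The frequencies in Remark 3 cannot be lowered in order, even when everything except one relation is known. Let $u_t$ be independent $N(0,I_p)$, let $d>0$ be known, and let
$$y_{t1}=(1-B)^{-d}u_{t1}^+,\qquad y_{t2}=b(B)y_{t1}+u_{t2}^+, \tag{4.1}$$
where $y_{t2}$ is scalar. We consider two classes of real $1\times(p-1)$ filters $b$.

- $\mathcal F$ consists of those that are analytic, with $\|b(z)\|\le1$, on $\{|z|<1+\min(1,|1-z|)/2\}$.
- For integers $0\le k<d$, $\mathcal F_k$ consists of the filters $b_k(1-z)^k$ with $\|b_k\|\le1$.

All these systems satisfy Conditions 1 and 2, (2.3) and (2.5), with $\Theta=\{1\}$, $\gamma=d$ and $K$ depending only on $d$. For integer $d$, those in $\mathcal F_k$ satisfy Condition 1′.

**Theorem 4.** *Let $2\le p\le n/2$ in (4.1).*

*(i) For each $\nu>0$ there is $c=c(d,\nu)>0$ such that, if $0<h\le c(p/n)\log(n/p)$, every estimator $\widetilde b$ satisfies*
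$$\sup_{b\in\mathcal F}\mathrm P\Big\{\sup_{h\le\omega\le2h}\|\widetilde b(\omega)-b(e^{i\omega})\|>h^\nu\Big\}\ge\frac12 .$$

*(ii) If $d$ is an integer and $0\le k<d$, there is $c=c(d)>0$ such that every estimator $\widetilde b_k$ satisfies*
$$\sup_{b\in\mathcal F_k}\mathrm P\big\{\|\widetilde b_k-b_k\|>c(p/n)^{d-k}\big\}\ge\frac12 .$$

**Remark 4.** Let $\log n\le p\le c_1n/2$. Above a multiple of $(p/n)\log(n/p)$ the relation is estimated with error $O(\omega^d)$. Below a smaller multiple, even the error $\omega^\nu$, for a prescribed small $\nu$, is unattainable. For polynomial relations, $(p/n)^{d-k}$ is the minimax rate for $b_k$.

These bounds transfer to $f$. In (4.1), if $D\{\widetilde W,f(\omega)\}\le s$, then (6.10) below gives
$$\|\widetilde W_{21}\widetilde W_{11}^{-1}-b(e^{i\omega})\|\le e^s\omega^d .$$
Take $\nu=d/2$ in (i) and $k=0$ in (ii). It follows, under either condition and for $K$ large enough to include (4.1), that no estimator satisfies Theorem 3(i) with $\omega_n$ of smaller order.

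We now turn to the ZRY estimator. With
$$\widehat\Sigma_j=\frac1n\sum_{t=1}^{n-j}(y_{t+j}-\bar y)(y_t-\bar y)',$$
it uses the eigenvectors for the smallest eigenvalues of $\sum_{j=0}^{j_0}\widehat\Sigma_j\widehat\Sigma_j'$.

**Theorem 5.** *Fix $j_0\ge2$ and $p\ge j_0+2$. Let $u_t$ be independent $N(0,I_p)$, let $A$ be orthogonal, and let*
$$y_t=A\operatorname{diag}\{(1-B)^{-3},(1-B)^{-1},\dots,(1-B)^{-1},1\}\,u_t^+ .$$
*Let $\widehat a$ be a unit eigenvector for the smallest eigenvalue of $\sum_{j=0}^{j_0}\widehat\Sigma_j\widehat\Sigma_j'$. Then, with $y_1,y_2$ the first two observations,*
$$\widehat a'(y_2-y_1)=O_p(n^{-1/2}).$$
*Consequently the span of $\widehat a$ is not consistent for the cointegration space.*

This example satisfies Condition 1 of ZRY. Their Theorem 1, as stated in arXiv:1505.00821, therefore needs a restriction on the orders. The example uses an $I(3)$ component and says nothing against their method for $I(1)$ systems. It is covered by Theorem 3 above.

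## 5 Conclusions

For the filters considered here, the single matrix function (2.2) identifies integration orders and dynamic cointegrating relations without a specification of their form. When $\log n\le p\le cn$, the longest period at which the whole system can be resolved has order $n/p$ if the singularities are poles, and order $n/\{p\log(n/p)\}$ in general.

Some questions remain open. For $p<\log n$, our upper and lower bounds on the critical frequency differ by a factor of at most order $\log n$. We do not claim that the rate for the orders is optimal. The tuning constants depend on $K$, and we have not studied their data-based choice or finite-sample performance.

## 6 Appendix: Technical proofs

### 6.1 Proof of Theorem 1

For a power series $H=\sum H_jz^j$, put $\|H\|_1=\sum\|H_j\|$, and let $[H]_s$ be its Taylor polynomial of degree $s$. For a row function, $\|\cdot\|_2$ is the $L^2$ norm for normalized arc length on the unit circle. For $|z|\le2$,
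$$\rho(z)^K\le|q(z)|\le3^K\rho(z). \tag{6.1}$$

A row polynomial $G$ of degree at most $2m$ satisfies $\sup_{|z|=1}\|G(z)\|^2\le3m\|G\|_2^2$. The part of the circle where $\rho\le1/(3Km)$ has measure at most $1/(6m)$, so it carries at most half of $\|G\|_2^2$. Hence
$$\|G\|_2\le\sqrt2\,(3Km)^s\|\rho^sG\|_2,\qquad s\ge0. \tag{6.2}$$

Let $\Gamma$ be the curve $\{1+\rho(e^{i\lambda})/(2K)\}e^{i\lambda}$, whose length is at most $C$. Since $\rho(re^{i\lambda})\ge\rho(e^{i\lambda})$ for $r\ge1$, both $\Gamma$ and its interior lie in $\mathcal D\cup\Theta$. On $\Gamma$ we have $|z|-1\ge\rho(z)/(4K)$.

Suppose that $H$ is analytic on $\mathcal D$ and $O(\rho)$ near $\Theta$. It is then continuous up to $\Gamma$. Summing Cauchy's formula for its coefficients gives
$$\|H-[H]_s\|_1\le C\sup_{z\in\Gamma\setminus\Theta}\frac{\|H(z)\|}{\rho(z)|z|^{s+1}},\qquad s\ge-1, \tag{6.3}$$
where $[H]_{-1}=0$. In particular, $\|q^{K+1}\Psi\|_1\le C$.

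The first lemma is the main step. It shows that multiplication by $\Psi$ or $\Psi^{-1}$ hardly increases the degree of a polynomial with zeros of high order on $\Theta$.

**Lemma 1.** *Let $G$ be a row polynomial of degree at most $M\le2m$, divisible by $q^N$, where $2K+2\le N\le m$. Let $1\le\ell\le m$, and let $H$ be $G\Psi$ or $G\Psi^{-1}$. Under Condition 1,*
$$\|H-[H]_{M+\ell}\|_1\le Cm^{K+2}e^{-cN\ell/m}\|G\|_2 .$$
*Under Condition 1′, the exponential may be replaced by $e^{-c\ell}$.*

*Proof.* Put $S=(3m)^{1/2}\|G\|_2$. By the maximum principle, $\|G(z)\|\le S\max(1,|z|)^M$. Thus $\|G\|\le Se^{2N}$ on the disc $|z-\zeta|\le N/m$, for each $\zeta\in\Theta$. On that disc Schwarz's lemma gives
$$\|G(z)\|\le Se^{2N}(m|z-\zeta|/N)^N .$$
If $\rho(z)\le e^{-6}N/m$, then since $N-K-1\ge N/2$,
$$\|G(z)\|\le Se^{-N}\{m\rho(z)\}^{K+1},\qquad \|H(z)\|/\rho(z)\le KSm^{K+1}e^{-N}.$$
At the remaining points of $\Gamma$ we have $\rho(z)\ge e^{-6}/m$ and $|z|\ge1+cN/m$. There
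$$\|H(z)\|\rho(z)^{-1}|z|^{-M-\ell}\le CSm^{K+1}(1+cN/m)^{-\ell}.$$
The first assertion now follows from (6.3).

Under Condition 1′ the singularities of $H$ are removable. Apply Cauchy's formula on $|z|=1+1/(2K)$, where $\|H(z)\|\le CS|z|^M$. $\square$

Fix $\omega$, and put $z_0=e^{i\omega}$ and $\rho_0=\rho(z_0)>0$.

**Lemma 2.** *There is a scalar polynomial $\chi_0$ of degree at most $5K/\rho_0$, divisible by $q$, with $\chi_0(z_0)=\|\chi_0\|_1=1$.*

*Proof.* For $\zeta\in\Theta$ write $\zeta/z_0=e^{i\alpha}$, where $\rho_0\le|\alpha|\le\pi$. The points $e^{ij\alpha}$, $0\le j\le\lceil\pi/|\alpha|\rceil$, lie in no open half-circle. Hence $\sum_jw_je^{ij\alpha}=0$ for some non-negative weights $w_j$ with sum one. The polynomial $\sum_jw_j(z/z_0)^j$ vanishes at $\zeta$ and has degree at most $5/\rho_0$. Take the product over $\zeta$. $\square$

For a row vector $v$, put $|v|_0^2=vf_u(\omega)v^*$. Define $\kappa_M(z)=(M+1)^{-1}\sum_{j=0}^M(z/z_0)^j$.

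**Lemma 3.** *Let $m/2\le M\le2m$. For every row vector $v$ and every row polynomial $g$ of degree at most $M$,*
$$(M+1)Q(v\kappa_M)\le(1+C\tau)|v|_0^2,\qquad |g(z_0)|_0^2\le(1+C\tau)(M+1)Q(g).$$

*Proof.* The Fejér kernel $(M+1)|\kappa_M(e^{i(\omega+\lambda)})|^2$ has mean one and is at most $Cm/(1+m^2\lambda^2)$ for $|\lambda|\le\pi$. The corresponding averages of $f_u$ and $f_u^{-1}$ therefore differ from their values at $\omega$ by at most $C\tau$ in norm. This gives the first inequality.

For the second, use
$$g(z_0)=\frac{M+1}{2\pi}\int g(e^{i\lambda})\overline{\kappa_M(e^{i\lambda})}\,d\lambda . \tag{6.4}$$
By Cauchy–Schwarz, every column vector $x$ satisfies
$$|g(z_0)x|^2\le(M+1)Q(g)(1+C\tau)\,x^*f_u(\omega)^{-1}x .$$
Take $x=f_u(\omega)g(z_0)^*$. $\square$

**Proof of Theorem 1(i).** For a large constant $C_1$, put
$$\ell=\lceil C_1\epsilon m\rceil,\qquad N=\lfloor\ell\rho_0/(10K)\rfloor,\qquad \chi=\chi_0^{2N}.$$
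Assume $\epsilon\le1/(8C_1)$, and note that $\epsilon\ge m^{-1/2}$. Then
$$\deg\chi\le\ell\le2C_1\epsilon m\le m/4 .$$
Since $\ell\rho_0\ge C_1L/\epsilon\ge C_1$, for large $C_1$ we have
$$N\ge2K+2,\qquad N\ell/m\ge C_1^2L/(20K),\qquad \ell\ge C_1\log m .$$
Under either condition, the choice of $C_1$ thus makes the factor multiplying $\|G\|_2$ in Lemma 1 smaller than any prescribed negative power of $m$.

By Minkowski's inequality and (3.1) for constant $g$, every row filter $R$ satisfies
$$\Big(\frac1n\sum_{t=1}^n|R(B)u_t^+|^2\Big)^{1/2}\le(2K)^{1/2}\|R\|_1. \tag{6.5}$$
Write $\widehat Q(g)=n^{-1}\sum_{t=2m+1}^n|g(B)u_t|^2$.

*Lower bound.* Let $\phi$ be any polynomial admitted in (2.2). Put
$$G=\chi\phi,\qquad g=[G\Psi]_{m+2\ell},\qquad R=G\Psi-g .$$
By (6.2) and the bound on $\Psi^{-1}$, we have $\|G\|_2\le Cm^K\|G\Psi\|_2$. Lemma 1 then gives
$$\|R\|_1\le m^{-2}\|G\Psi\|_2\le m^{-2}(\|g\|_2+\|R\|_1).$$
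Therefore $\|R\|_1\le Cm^{-2}Q(g)^{1/2}$.

The filter $G(B)$ annihilates $\mu_t$, so for $t>2m$,
$$\chi(B)\phi(B)y_t=g(B)u_t+R(B)u_t^+ .$$
Since $\|\chi\|_1=1$ and $\deg\chi\le m$, the sum of squared moduli of the left side over $2m<t\le n$ is at most $n\mathcal E(\phi)$. Also $g(z_0)+R(z_0)=a\Psi(z_0)$. Using (6.5), we obtain
$$\begin{aligned}\mathcal E(\phi)^{1/2}&\ge\widehat Q(g)^{1/2}-Cm^{-2}Q(g)^{1/2},\\ \|g(z_0)-a\Psi(z_0)\|&\le Cm^{-2}Q(g)^{1/2}.\end{aligned} \tag{6.6}$$
Apply (3.1) to the first line, and Lemma 3 with $M=m+2\ell$ to the second. The result is
$$af(\omega)a^*=|a\Psi(z_0)|_0^2\le e^{C(\eta+\epsilon+\tau)}(m+1)\mathcal E(\phi).$$
Minimizing over $\phi$ gives $f\preceq e^{C(\eta+\epsilon+\tau)}\widehat W$.

*Upper bound.* Now let $M=m-2\ell$. For a row vector $v$, put $G=v\kappa_M\chi/q^{K+1}$. This is a polynomial divisible by $q^N$, of degree at most $M'=m-\ell-\deg q^{K+1}$. By (6.1) and (6.2),
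$$\|G\|_2\le Cm^{K(K+1)}\|v\| .$$
Define $\phi=q^{K+1}[G\Psi^{-1}]_{M'+\ell}$. It has degree at most $m$ and annihilates $\mu_t$. Moreover,
$$\phi\Psi=v\kappa_M\chi-R,\qquad R=\big(G\Psi^{-1}-[G\Psi^{-1}]_{M'+\ell}\big)q^{K+1}\Psi .$$
Lemma 1 and $\|q^{K+1}\Psi\|_1\le C$ give $\|R\|_1\le m^{-2}\|v\|$.

The map $v\mapsto R(z_0)$ is linear, with norm at most $m^{-2}$. We can therefore choose $v$ with $v-R(z_0)=a\Psi(z_0)$, that is, with $\phi(z_0)=a$. By (6.5) and $\|\chi\|_1=1$,
$$\begin{aligned}\mathcal E(\phi)^{1/2}&\le\Big(\frac1n\sum_{t=1}^n|v\kappa_M(B)u_t|^2\Big)^{1/2}+Cm^{-2}\|v\|,\\ \|v-a\Psi(z_0)\|&\le m^{-2}\|v\|.\end{aligned} \tag{6.7}$$
Now (3.1) and Lemma 3 yield
$$a\widehat W(\omega)a^*\le(m+1)\mathcal E(\phi)\le e^{C(\eta+\epsilon+\tau)}af(\omega)a^* .$$
The only property of the sample used was (3.1), so both bounds hold for all admissible $\omega$ at once. $\square$

**Proof of Theorem 1(ii).** We bound Toeplitz forms by trigonometric polynomials, as in Meckes (2007). For an integer interval $I$, put
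$$S_I(g)=\sum_{t\in\mathbb Z}\big|g(B)\{u_t1(t\in I)\}\big|^2,\qquad J_I(\lambda)=\sum_{\substack{t,t'\in I\\|t-t'|\le2m}}u_tu_{t'}'\,e^{i(t-t')\lambda}.$$
If $\deg g\le2m$, then $S_I(g)=(2\pi)^{-1}\int gJ_Ig^*\,d\lambda$. Parseval's identity and $f_u\preceq KI_p$ give $\mathrm ES_I(g)\le K|I|\,\|g\|_2^2$.

For $k\in\{-2m,0\}$, removing the terms at the two ends shows that
$$S_{(k,n]}(g)-S_{(k,k+2m]}(g)-S_{(n-2m,n]}(g)\le\sum_{t=k+2m+1}^n|g(B)u_t|^2\le S_{(k,n]}(g). \tag{6.8}$$
Taking expectations gives $|\mathrm ES_{(k,n]}(g)-nQ(g)|\le CmQ(g)$. Hence, with the maximum taken over the five intervals in (6.8),
$$\eta\le\frac Cn\Big\{m+\max_I\sup_\lambda\|J_I(\lambda)-\mathrm EJ_I(\lambda)\|\Big\}. \tag{6.9}$$

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). It states that a quadratic form with matrix $H$, in independent variables as in Condition 2, deviates from its mean by more than $C(x^{1/2}\|H\|_F+x\|H\|)$ with probability at most $2e^{-x}$. It extends to our infinite sums by truncation.

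For a unit row vector $a$, the quantity $aJ_I(\lambda)a^*$ is a Hermitian form in $(au_t)_{t\in I}$. Its matrix has operator norm at most $4m+1$ and squared Frobenius norm at most $Cnm$. The linear map from the $\xi_{ti}$ to $(au_t)_{t\in I}$ has norm at most $K^{1/2}$. Thus
$$\mathrm P\big[\,|a\{J_I(\lambda)-\mathrm EJ_I(\lambda)\}a^*|>C\{(nmx)^{1/2}+mx\}\big]\le2e^{-x}.$$

The norm of a Hermitian matrix is at most twice the maximum of its absolute quadratic form over a $1/4$-net of the complex unit sphere. Such a net needs at most $9^{2p}$ points. By Bernstein's inequality for trigonometric polynomials, the supremum over $\lambda$ is at most twice the maximum over $\lceil4\pi m\rceil$ equally spaced frequencies. A union bound, with $x$ replaced by $C(p+\log m+x)$, completes the proof. $\square$

### 6.2 Proofs for Sections 3.1 and 3.2

**Proof of Theorem 2.** Put $s=(m/n)^{1/2}$. A Gaussian input satisfies Condition 2. The assumptions and Theorem 1(ii) give
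$$\epsilon=o(s),\qquad \tau=O(m^{-1}\log m)=o(s),\qquad \eta^2=O_p(s^2\log m)=o_p(s).$$

In (6.6), let $M=m+2\ell$ and write $g=g_0+g_1$, where $g_0=g(z_0)\kappa_M$ and $g_1(z_0)=0$. By (6.4), $\int g_0f_u(\omega)g_1^*\,d\lambda=0$. Cauchy–Schwarz and (3.1) therefore bound the cross term in $\widehat Q(g_0+g_1)$ by $C(\tau^{1/2}+\eta)\|g_0\|_2\|g_1\|_2$. On $\eta\le1/2$ we have $\widehat Q(g_1)\ge c\|g_1\|_2^2$, and completing the square gives
$$\widehat Q(g)\ge\{1-C(\tau+\eta^2)\}\widehat Q(g_0).$$
Together with (6.6) and (6.7), this shows that
$$\{1-o_p(s)\}S_-\preceq\Psi(z_0)^{-1}\widehat W(\omega)\{\Psi(z_0)^{-1}\}^*\preceq\{1+o_p(s)\}S_+ .$$
Each of $S_\pm$ has the form $n^{-1}\sum_tw_tw_t^*$ with $w_t=(M+1)^{1/2}\kappa_M(B)u_t$. For $S_-$ we take $M=m+2\ell$ and $2m<t\le n$. For $S_+$ we take $M=m-2\ell$ and $1\le t\le n$. Both have mean $f_u(\omega)+O(\tau+m/n)=f_u(\omega)+o(s)$.

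By Parseval's identity, the sequence $\mathrm Ew_{t+j}w_t^*$ differs from
$$\{1-|j|/(M+1)\}_+e^{-ij\omega}f_u(\omega)$$
by a sequence with sum of squared norms $O(m\tau)=o(m)$. The sequence $\mathrm Ew_{t+j}w_t'$ has sum of squared norms at most
$$Cm^2\int|\kappa_M(e^{i\lambda})\kappa_M(e^{-i\lambda})|^2d\lambda=O\{m/(m\sin\omega)^2\}=o(m).$$
The formula for Gaussian fourth moments now gives, for Hermitian $H$,
$$\operatorname{Var}\operatorname{tr}(HS_\pm)=\tfrac23s^2\operatorname{tr}\big[\{Hf_u(\omega)\}^2\big]+o(s^2).$$

As a quadratic form in independent standard normal variables, $\operatorname{tr}(HS_\pm)$ has operator norm $O(m/n)=o(s)$. After diagonalization, Lyapunov's theorem shows that it is asymptotically normal. Hence both
$$(3/2)^{1/2}s^{-1}\{f_u(\omega)^{-1/2}S_\pm f_u(\omega)^{-1/2}-I_p\}$$
converge in law to $Z$.

If two ordered sequences of real random variables have the same limit law, their difference tends to zero in probability. Apply this to the traces of the two standardized bounds above. The standardized matrix between them then also converges to $Z$. Finally, $f(\omega)^{-1/2}\Psi(z_0)f_u(\omega)^{1/2}$ is unitary, and the law of $Z$ is unitarily invariant. $\square$

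**Proof of Theorem 3.** Take $x=p_n$ in Theorem 1(ii). For small $c_0$ we have $\eta\le1/2$ with the stated probability. For large $C_0$ we have $\epsilon(\omega)\le c$ on the range in (i). Since $\tau\le\pi K$, part (i) follows. Now choose $c_1$ so small that
$$m\ge3,\qquad K\omega_n\le1,\qquad \log(1/\omega_n)\ge\tfrac12\log(n/p_n).$$
If $\Theta=\{1\}$, part (i) applies throughout $[\omega_n,1]$.

Eigenvalues are monotone for $\preceq$, so on this interval
$$c\le\widehat\lambda_j(\omega)/\sigma_j^2\{\Psi(e^{i\omega})\}\le C .$$
This proves the bound in (ii), which is below $1/2$ after reducing $c_1$.

For (iii), use $\widehat W\succeq\widehat\lambda_{p-r}(I_p-\widehat P)$. Since $P$ and $\widehat P$ have equal rank,
$$\|\widehat P-P\|^2=\|P(I_p-\widehat P)\|^2\le\frac{\|\beta\widehat W\beta^*\|}{\sigma_r^2(\beta)\widehat\lambda_{p-r}}\le\frac{C\|\beta\Psi\|^2}{\sigma_r^2(\beta)\sigma_{p-r}^2(\Psi)}\le C\omega^{2\gamma}.$$

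For (iv), put $\beta=(-b,I_r)$. For any positive definite $W$, completing the square gives
$$(W_{21}W_{11}^{-1}-b)\,W_{11}\,(W_{21}W_{11}^{-1}-b)^*\preceq\beta W\beta^*. \tag{6.10}$$
With $W=\widehat W$, part (i) and (2.5) give the first assertion.

The matrices $\omega_n^k(\widehat b_k-b_k)$ solve a $K\times K$ Vandermonde system whose right sides have norm at most $C\omega_n^\gamma$. Its nodes $(1-e^{il\omega_n})/\omega_n$ have modulus at most $K$ and mutual distances at least $1/2$. Its inverse is therefore bounded, which proves the second assertion. $\square$

### 6.3 Proofs for Section 4

The next lemma combines Fano's inequality with the entropy bound for a Gaussian channel; see Cover and Thomas (2006).

**Lemma 4.** *In (4.1), let $b$ be uniformly distributed on a finite set $\mathcal S$ of real filters that are bounded and analytic in the unit disc. Suppose that*
$$|1-e^{i\lambda}|^{-2d}\|b(e^{i\lambda})\|^2\le U(\lambda)\qquad\text{for all }b\in\mathcal S,$$
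*where $U$ is even and $\log(1+U)$ is integrable. Then every rule for identifying $b$ errs with probability at least*
$$1-\frac{\log2+\frac n{4\pi}\int_{-\pi}^\pi\log\{1+U(\lambda)\}\,d\lambda}{\log|\mathcal S|}.$$

*Proof.* Let $\alpha$ be the outer function with $|\alpha|^2=1/(1+U)$ on the circle and $\alpha(0)>0$. Its coefficients are real, and
$$-\log\alpha(0)=\frac1{4\pi}\int\log(1+U).$$
The function $\psi=\alpha b/(1-z)^d$ is a bounded analytic function divided by an outer one, and its boundary values are bounded. By Smirnov's theorem (Duren 1970, Chapter 2) it is bounded in the disc. Thus
$$\alpha(B)y_{t2}=\psi(B)u_{t1}^++\alpha(B)u_{t2}^+$$
has variance at most $\mathrm E\|\psi\|_2^2+\|\alpha\|_2^2\le1$.

This transformation of $(y_{t2})_{1\le t\le n}$ has Jacobian $\alpha(0)^n$. The differential entropy of $(y_{t2})_{1\le t\le n}$ is therefore at most $\frac n2\log(2\pi e)-n\log\alpha(0)$. Given $b$ and the $y_{t1}$, it equals $\frac n2\log(2\pi e)$. Since the $y_{t1}$ are independent of $b$, the mutual information between $b$ and the data is at most $-n\log\alpha(0)$. Fano's inequality gives the result. $\square$

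**Proof of Theorem 4.** Constants here depend only on $d$ and $\nu$. By comparison of volumes, the unit ball of $\mathbb R^N$ contains an $s$-separated set of at least $s^{-N}$ points.

(i) Put $\Lambda=\log(1/h)$. Since $h\le c(p/n)^{1/2}$, we may assume that $\Lambda$ is large and that $\Lambda\ge\frac12\log(n/p)$. Define
$$J=\lfloor\nu\Lambda/18\rfloor,\qquad w(z)=\frac h{1+h-z},\qquad b_\theta(z)=9^{-J}w(z)^J\sum_{j=0}^{J-1}\theta_jw(z)^j,$$
where $\theta=(\theta_0,\dots,\theta_{J-1})$ lies in the unit ball of $\mathbb R^{(p-1)J}$.

*Membership of $\mathcal F$.* If $|z|<1+|1-z|/2$ and $s=|1+h-z|$, then
$$h\le s+|z|-1\le s+(s+h)/2 .$$
Hence $|w(z)|\le3$, and $b_\theta\in\mathcal F$ by Cauchy–Schwarz.

*Separation.* Put $z_l=e^{ih(1+l/J)}$ for $0\le l<J$. As $h\le|1+h-z_l|\le3h$, we have
$$\tfrac13\le|w(z_l)|\le1,\qquad |w(z_l)-w(z_{l'})|\ge|l-l'|/(18J).$$
Let $T(w)=\sum_j\theta_jw^j$. Parseval's identity and Lagrange interpolation give
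$$\|\theta\|\le\sup_{|w|=1}\|T(w)\|\le\sum_{l=0}^{J-1}\frac{(36J)^{J-1}\|T(w(z_l))\|}{l!\,(J-1-l)!}\le(72e)^J\max_l\|T(w(z_l))\|.$$
Since $27\cdot72e<e^9$, linearity in $\theta$ yields
$$\max_l\|b_\theta(z_l)-b_{\theta'}(z_l)\|\ge e^{-9J}\|\theta-\theta'\|\ge h^{\nu/2}\|\theta-\theta'\|.$$
A $3h^{\nu/2}$-separated set of values of $\theta$ thus gives a family $\mathcal S\subset\mathcal F$ that is $3h^\nu$-separated on $[h,2h]$, with
$$\log|\mathcal S|\ge(p-1)J(\nu\Lambda/2-\log3)\ge c'p\Lambda^2 .$$

*Information.* On the circle, $\|b_\theta\|\le|w|^J$ and $|w|\le\min(1,2h/|\lambda|)$. So Lemma 4 applies with
$$U(\lambda)=(2/|\lambda|)^{2d}\min(1,2h/|\lambda|)^{2J}.$$
Let $C_2=2e^{36d/\nu}$. Since $J\ge\nu\Lambda/36$, we have $(2/C_2)^{2J}\le h^{2d}$. It follows that $U(\lambda)\le(C_2h/\lambda)^2$ for $|\lambda|\ge C_2h$. The interval $|\lambda|<C_2h$ contributes at most $Ch\Lambda$ to $\int\log(1+U)$. Therefore
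$$n\int\log(1+U)\le Cnh\Lambda\le2Cc\,p\Lambda^2 .$$
For small $c$, the error probability in Lemma 4 is at least $1/2$. An estimate within $h^\nu$ of $b$ on $[h,2h]$ would identify $b$ in $\mathcal S$. This proves (i).

(ii) Put $s=(c''p/n)^{d-k}$, with $c''$ small. Take an $e^{-4}s$-separated set of vectors $b_k$ in the ball of radius $s$, with $\log|\mathcal S|\ge4(p-1)\ge2p$. For $U(\lambda)=s^2(2/|\lambda|)^{2(d-k)}$, a change of variable gives
$$n\int\log(1+U)\le Cns^{1/(d-k)}=Cc''p .$$
By Lemma 4, every estimator has error greater than $e^{-4}s/3$ with probability at least $1/2$ for some $b\in\mathcal S$. $\square$

**Proof of Theorem 5.** By orthogonal equivariance we may take $A=I_p$. Let $w_t$ be the $I(3)$ component, with $w_t=0$ for $t\le0$. A tilde denotes subtraction of the sample mean.

By Donsker's theorem, $n^{-6}\sum\widetilde w_t^2$ and $n^{-5/2}|\bar w|$ converge in law to almost surely positive limits. The sums of squares of the other components, and of $(1-B)^2w_t$, are $O_p(n^2)$. The first column of $n\widehat\Sigma_j$ is
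$$v_j=\sum_{t=j+1}^n\widetilde y_t\widetilde w_{t-j}.$$

For any random unit vector $a$, Cauchy–Schwarz gives $a'v_0=a_1\sum\widetilde w_t^2+O_p(n^4)$. Consequently
$$a'v_0=O_p(n^2)\quad\Longrightarrow\quad a_1=O_p(n^{-2})\ \text{ and }\ \sum_t(a'\widetilde y_t)^2=O_p(n^2). \tag{6.11}$$

Since $p\ge j_0+2$, some unit vector $a$ is orthogonal to $v_0,\dots,v_{j_0}$. For this $a$, the first entry of each $na'\widehat\Sigma_j$ is zero. The other entries are $O_p(n^2)$, by (6.11) and Cauchy–Schwarz. As $\widehat a$ minimizes $\sum_j\|a'\widehat\Sigma_j\|^2$, it follows that $\widehat a'v_j=O_p(n^2)$ for all $j\le j_0$. In particular, (6.11) applies to $\widehat a$.

Now $\widetilde w_t1(t\ge1)=w_t-\bar w1(t\ge1)$. Taking second differences gives the identity
$$\widehat a'(v_0-2v_1+v_2)=\sum_{t=1}^n(\widehat a'\widetilde y_t)(1-B)^2w_t+\bar w\,\widehat a'(y_2-y_1).$$
The left side and the sum on the right are both $O_p(n^2)$. Dividing by $\bar w$ gives $\widehat a'(y_2-y_1)=O_p(n^{-1/2})$.

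The cointegration space is spanned by the last coordinate vector. Consistency would make $|\widehat a'(y_2-y_1)|$ converge in probability to $|u_{2p}-u_{1p}|$, which is almost surely positive. This is a contradiction. $\square$
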